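# A short convergence proof for the optimization of a fractional differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract** Otárola and Salgado discretized a linear quadratic control problem, with box constraints and a Caputo ordinary differential equation of order $\gamma\in(0,1)$, by the L1 scheme on uniform meshes. They proved that a subsequence of the discrete optimal controls converges strongly. We give an elementary, self-contained proof under the same assumptions: a symmetric positive definite system matrix, a positive regularization parameter, square integrable data and an arbitrary initial value. The argument rests on one identity, which expresses the error of the scheme through the difference between the Caputo kernel and its cell averages. It gives strong $L^2$ convergence, without rates, of the whole sequences of controls and states. No regularity theory, compactness or $\Gamma$-convergence is used.

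## 1 Introduction

Solutions of fractional differential equations are usually singular at the initial time, and constrained optimal controls have limited smoothness. For this reason, much of the numerical analysis of fractional control problems is devoted to regularity. The purpose of this note is to show that the convergence theorem of Otárola and Salgado [13, Theorem 7] can be proved without studying regularity at all.

The problem is the following. Fix $m,n\geq1$, $T>0$, $\mu>0$, a matrix $\mathcal C\in\mathbb R^{m\times n}$ and a desired state $u_d\in L^2(0,T;\mathbb R^m)$. We minimize the *cost functional*

$$J(u,z)=\frac12\int_0^T\left(|\mathcal Cu-u_d|^2+\mu|z|^2\right)dt \tag{1}$$

subject to the *state equation*

$$d_t^\gamma u+\mathcal Au=f+z\quad\text{in }(0,T),\qquad u(0)=u_0, \tag{2}$$

and the *control constraints*

$$z\in Z_{\rm ad}=\{\zeta\in L^2(0,T;\mathbb R^n):\ a\preceq\zeta(t)\preceq b\ \text{ for a.e. }t\}. \tag{3}$$

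Here $f\in L^2(0,T;\mathbb R^n)$ and $u_0,a,b\in\mathbb R^n$, with $a\preceq b$ in the componentwise order. The matrix $\mathcal A\in\mathbb R^{n\times n}$ is symmetric, with smallest eigenvalue $\lambda>0$. The Caputo derivative of order $\gamma\in(0,1)$ is

$$d_t^\gamma v(t)=\int_0^t\kappa(s)\,\dot v(t-s)\,ds,\qquad \kappa(s)=\frac{s^{-\gamma}}{\Gamma(1-\gamma)}. \tag{4}$$

These assumptions are in force throughout.

In [13], which follows the space-time analysis of [1], the state is approximated by the L1 scheme on a uniform mesh and the control by piecewise constants. The main theorem there states that the discrete optimal controls are bounded and that a subsequence converges strongly to the optimal control. Weak convergence of the states is a corollary. The proof relies on weighted and Orlicz space regularity, and on a consistency estimate derived from it, both taken from [12]. It also uses a discrete energy estimate, a discrete adjoint equation with fractional summation by parts, and $\Gamma$-convergence.

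Other approaches have been developed for time-fractional partial differential equations. Jin, Li and Zhou [6] obtain rates for a control problem with zero initial value by means of continuous and discrete maximal regularity. The piecewise constant Galerkin method, which on uniform meshes reduces to the L1 scheme, is analyzed in fractional Sobolev spaces in [9] and applied to control in [14]. The recent works [5, 7] prove convergence of L1 discretizations of other problems by compactness.

Our proof has three steps. First, we write the L1 derivative as a polynomial in a delay operator on $L^2$, so that stability follows from a geometric series. Second, we compose this polynomial with integration and obtain exactly the convolution with the cell averages of $\kappa$. Consistency thus reduces to the fact that $\kappa\in L^1(0,T)$. Third, we regard the optimization problems as searches for points of least norm, and compare their solutions by expanding a square. Besides the statement of [13], this gives convergence of the whole sequence and strong convergence of the states. It does not give rates such as those of [6, 14].

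Several ingredients have precedents. The sign pattern of the L1 weights is the usual source of stability [10]. Approximation of the kernel is a classical device for Volterra equations [4]. Closer to our setting, Giga, Mitake and Sato [3, Section 3] use an approximate kernel to write a discrete Caputo derivative as an exact time derivative. The passage from a dense set to all data by stability goes back to Lax and Richtmyer [8], and [13, Lemma 2] applies it to the solution operators and their adjoints. The last step is in the spirit of Mosco [11] and Falk [2], and its comparison control is the one used in [13]. Our contribution is the observation that the error identity (14) can replace the regularity, consistency and adjoint analyses of [13].

Section 1.1 fixes notation. Section 2 treats the state equation and its discretization, and Section 3 proves the convergence theorem. No result from the cited works is used in the proofs.

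### 1.1 Fractional integrals

Let $H=L^2(0,T;\mathbb R^n)$. We write $\|\cdot\|$ for its norm and for the operator norm. Elements of $H$ are extended by zero to $t\leq0$, and scalars and matrices act on $H$ by multiplication. For $k\in L^1(0,T)$, the convolution $(k*v)(t)=\int_0^tk(s)v(t-s)\,ds$ satisfies Young's inequality

$$\|k*v\|\leq\|k\|_{L^1(0,T)}\|v\|.$$

For $\sigma>0$, let $I^\sigma$ be the convolution with $t^{\sigma-1}/\Gamma(\sigma)$, and let $I^0$ be the identity. Euler's Beta integral and Young's inequality give

$$I^\sigma I^\rho=I^{\sigma+\rho},\qquad \|I^\sigma\|\leq\frac{T^\sigma}{\Gamma(1+\sigma)}. \tag{5}$$

Note that $I^{1-\gamma}v=\kappa*v$, that $I^1v(t)=\int_0^tv$, and that the adjoint of $I^1$ is $(I^1)^*v(t)=\int_t^Tv$.

## 2 The state equation

### 2.1 Solution representation

If $u$ is absolutely continuous, then $I^\gamma d_t^\gamma u=u-u(0)$ by (5). As usual for square integrable data, we therefore understand (2) in the integrated form $u=u_0+I^\gamma(f+z-\mathcal Au)$, that is,

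$$(1+\mathcal AI^\gamma)(u-u_0)=I^\gamma(f+z-\mathcal Au_0).$$

By (5), the series $\sum_{j\geq0}(-\mathcal A)^jI^{j\gamma}$ converges in operator norm and is the inverse of $1+\mathcal AI^\gamma$. Hence, for every $z\in H$, there is exactly one solution in $H$, namely

$$\mathfrak Sz=u_0+R(f+z-\mathcal Au_0),\qquad R=\sum_{j\geq0}(-\mathcal A)^jI^{(j+1)\gamma}. \tag{6}$$

The operator $R$ is bounded and commutes with $I^1$. Applying $I^{1-\gamma}$ to the identity $(1+\mathcal AI^\gamma)R=I^\gamma$, we find

$$\kappa*Rg+\mathcal AI^1Rg=I^1g\qquad\forall g\in H. \tag{7}$$

*Remark 1 (notion of solution).* In terms of the Mittag-Leffler function $E_{\alpha,\beta}(x)=\sum_{j\ge0}x^j/\Gamma(\alpha j+\beta)$, formula (6) reads

$$\mathfrak Sz(t)=E_{\gamma,1}(-t^\gamma\mathcal A)u_0+\int_0^ts^{\gamma-1}E_{\gamma,\gamma}(-s^\gamma\mathcal A)\,(f+z)(t-s)\,ds.$$

Thus $\mathfrak Sz$ is the state considered in [13, (1.12) and (1.14)].

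### 2.2 Discretization of the state equation

For $N\in\mathbb N$, set $\tau=T/N$ and $t_k=k\tau$. All limits below are taken as $N\to\infty$.

Let $\mathbb Z_\tau\subset H$ consist of the functions that are constant on each cell $(t_{k-1},t_k]$, and let $\Pi_\tau$ replace a function by its average on each cell. The operator $\Pi_\tau$ has norm one in $L^1$ and in $L^2$, and $\Pi_\tau v\to v$ uniformly if $v$ is continuous on $[0,T]$. By density,

$$\Pi_\tau v\to v\ \text{ in }L^p(0,T)\qquad\forall v\in L^p(0,T),\quad p=1,2. \tag{8}$$

Given $U^0,\dots,U^N\in\mathbb R^n$, let $\hat U^\tau$ be their continuous piecewise linear interpolant, and let $\bar U^\tau\in\mathbb Z_\tau$ equal $U^k$ on $(t_{k-1},t_k]$. For a control $Z\in\mathbb Z_\tau$, the L1 scheme [13, (1.36)] is

$$U^0=u_0,\qquad d_t^\gamma\hat U^\tau(t_k)+\mathcal AU^k=(\Pi_\tau f+Z)(t_k),\quad k=1,\dots,N. \tag{9}$$

Let $\kappa_j$ be the average of $\kappa$ over $(t_j,t_{j+1})$. Since $\kappa$ is positive and decreasing, $\kappa_0\geq\dots\geq\kappa_{N-1}>0$. Definition (4) gives

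$$d_t^\gamma\hat U^\tau(t_k)=\sum_{j=0}^{k-1}\kappa_j\left(U^{k-j}-U^{k-j-1}\right).$$

This leads us to define, on all of $H$, the operators

$$B_\tau v(t)=v(t-\tau),\qquad D_\tau=\sum_{j=0}^{N-1}\kappa_j\left(B_\tau^j-B_\tau^{j+1}\right). \tag{10}$$

Because of the extension by zero, $\|B_\tau\|\leq1$, $B_\tau^N=0$, and $B_\tau$ commutes with $I^1$.

Put $W^\tau=\bar U^\tau-u_0\in H$. On $(t_{k-1},t_k]$, the function $B_\tau^jW^\tau$ equals $U^{k-j}-u_0$ if $j\leq k$, and vanishes if $j\geq k$. Hence $D_\tau W^\tau=d_t^\gamma\hat U^\tau(t_k)$ on this cell, and (9) becomes

$$(D_\tau+\mathcal A)W^\tau=\Pi_\tau f+Z-\mathcal Au_0. \tag{11}$$

#### 2.2.1 Stability

**Lemma 1 (stability).** *The operator $D_\tau+\mathcal A$ is invertible on $H$. Its inverse $R_\tau$ commutes with $I^1$ and satisfies $\|R_\tau\|\leq1/\lambda$.*

*Proof.* Collecting powers in (10) and using $B_\tau^N=0$, we get

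$$D_\tau+\mathcal A=(\kappa_0+\mathcal A)-M,\qquad M=\sum_{j=1}^{N-1}(\kappa_{j-1}-\kappa_j)B_\tau^j.$$

The coefficients of $M$ are nonnegative and their sum telescopes, so $\|M\|\leq\kappa_0$. Moreover, $\|(\kappa_0+\mathcal A)^{-1}\|\leq(\kappa_0+\lambda)^{-1}$. The Neumann series for the inverse therefore converges, and

$$\|R_\tau\|\leq\sum_{i\geq0}\frac{\kappa_0^i}{(\kappa_0+\lambda)^{i+1}}=\frac1\lambda.$$

Since $I^1$ commutes with $B_\tau$ and $\mathcal A$, it commutes with $R_\tau$. $\square$

Each step of (9) is a linear system with the invertible matrix $\kappa_0+\mathcal A$, so the scheme has a unique solution. By (11), it satisfies $\bar U^\tau=\mathfrak S_\tau Z$, where

$$\mathfrak S_\tau z=u_0+R_\tau(\Pi_\tau f+z-\mathcal Au_0),\qquad z\in H. \tag{12}$$

#### 2.2.2 Consistency and convergence

For $v\in H$ we have $(B_\tau^j-B_\tau^{j+1})I^1v(t)=\int_{t_j}^{t_{j+1}}v(t-s)\,ds$. Multiplying by $\kappa_j$ and summing over $j$ gives

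$$D_\tau I^1v=(\Pi_\tau\kappa)*v. \tag{13}$$

This is the formula $d_t^\gamma I^1v=\kappa*v$ with the kernel replaced by its cell averages. It is the only consistency property we need.

**Lemma 2 (strong convergence).** *Let $\mathcal E_\tau=R_\tau-R$. For every $g\in H$, both $\mathcal E_\tau g$ and $\mathcal E_\tau^*g$ tend to zero in $H$.*

*Proof.* By (13) and (7),

$$(D_\tau+\mathcal A)I^1Rg=(\Pi_\tau\kappa)*Rg+\mathcal AI^1Rg=I^1g-(\kappa-\Pi_\tau\kappa)*Rg.$$

Apply $R_\tau$. Since $I^1$ commutes with $R$ and $R_\tau$, we obtain the error identity

$$\mathcal E_\tau I^1g=I^1\mathcal E_\tau g=R_\tau\big[(\kappa-\Pi_\tau\kappa)*Rg\big]. \tag{14}$$

Lemma 1, Young's inequality and (8) now give

$$\|\mathcal E_\tau I^1\|=\|I^1\mathcal E_\tau\|\leq\lambda^{-1}\|R\|\,\|\kappa-\Pi_\tau\kappa\|_{L^1(0,T)}\to0.$$

If $\phi\in C_c^\infty(0,T;\mathbb R^n)$, then $\phi=I^1\dot\phi=-(I^1)^*\dot\phi$. Therefore

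$$\mathcal E_\tau\phi=(\mathcal E_\tau I^1)\dot\phi\to0,\qquad \mathcal E_\tau^*\phi=-(I^1\mathcal E_\tau)^*\dot\phi\to0.$$

Such functions are dense in $H$, and $\|\mathcal E_\tau^*\|=\|\mathcal E_\tau\|\leq\lambda^{-1}+\|R\|$ for all $\tau$. Both limits thus extend to every $g\in H$. $\square$

**Corollary 1 (control to state maps).** *Let $\{z_\tau\}\subset H$.*

(a) *If $z_\tau\to z$ in $H$, then $\mathfrak S_\tau z_\tau\to\mathfrak Sz$ in $H$.*

(b) *If $\{z_\tau\}$ is bounded in $H$, then $\mathfrak S_\tau z_\tau-\mathfrak Sz_\tau\rightharpoonup0$ in $H$.*

*Proof.* By (6) and (12), for any $z\in H$,

$$\mathfrak S_\tau z_\tau-\mathfrak Sz=\mathcal E_\tau(f+z-\mathcal Au_0)+R_\tau(\Pi_\tau f-f+z_\tau-z).$$

Statement (a) follows from Lemmas 1 and 2 and (8). For (b), take $z=z_\tau$ in this identity. The second term again tends to zero in norm. The inner product of the first term with a fixed $\eta\in H$ is at most $\|f+z_\tau-\mathcal Au_0\|\,\|\mathcal E_\tau^*\eta\|$ in absolute value, and this tends to zero by Lemma 2. $\square$

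## 3 The optimization problem

### 3.1 Existence and uniqueness

Consider the Hilbert space $X=L^2(0,T;\mathbb R^m)\times H$ and the continuous affine map

$$F:H\to X,\qquad Fz=\left(\mathcal C\mathfrak Sz-u_d,\ \sqrt\mu\,z\right).$$

Then $J(\mathfrak Sz,z)=\frac12\|Fz\|_X^2$. The set $Z_{\rm ad}$ is nonempty, closed and convex. Since $\|Fz-Fz'\|_X\geq\sqrt\mu\,\|z-z'\|$, the map $F$ is injective and $F(Z_{\rm ad})$ is also nonempty, closed and convex. By the projection theorem, this set has a unique point of least norm. Hence (1)–(3) has a unique optimal control $\check z$, with state $\check u=\mathfrak S\check z$, and

$$(F\check z,\ Fz-F\check z)_X\geq0\qquad\forall z\in Z_{\rm ad}. \tag{15}$$

### 3.2 Discretization

Let $\bar u_d^\tau$ be the piecewise constant approximation of $u_d$ by cell averages. We use only that $\bar u_d^\tau\to u_d$ in $L^2(0,T;\mathbb R^m)$. The discrete problem [13, (1.37)] is to minimize

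$$J_\tau(\hat U^\tau,Z)=\frac12\int_0^T\left(|\mathcal C\bar U^\tau-\bar u_d^\tau|^2+\mu|Z|^2\right)dt \tag{16}$$

over $Z\in Z_{\rm ad}^\tau=Z_{\rm ad}\cap\mathbb Z_\tau$, subject to (9). By (12), this cost equals $\frac12\|F_\tau Z\|_X^2$, where

$$F_\tau z=\left(\mathcal C\mathfrak S_\tau z-\bar u_d^\tau,\ \sqrt\mu\,z\right).$$

The set $Z_{\rm ad}^\tau$ is closed and convex. It contains $\Pi_\tau\check z$, because averaging preserves the constant bounds $a$ and $b$. As in Section 3.1, there is a unique discrete optimal control $\check Z^\tau$.

### 3.3 Convergence

The following result contains [13, Theorem 7].

**Theorem 1 (convergence).** *Under the assumptions of Section 1, the optimal controls $\check Z^\tau$ of (16) on the uniform meshes $\tau=T/N$ are uniformly bounded. As $N\to\infty$, the whole sequence satisfies*

$$\check Z^\tau\to\check z\quad\text{strongly in }L^2(0,T;\mathbb R^n),$$

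*and the discrete optimal costs converge to $J(\check u,\check z)$.*

*Proof.* The controls are uniformly bounded because they belong to $Z_{\rm ad}$.

Set $x=F\check z$ and $x_\tau=F_\tau\check Z^\tau$. Discrete optimality gives $\|x_\tau\|_X\leq\|F_\tau\Pi_\tau\check z\|_X$, and (15) gives $(x,F\check Z^\tau-x)_X\geq0$. Therefore

$$
\begin{aligned}
\|x_\tau-x\|_X^2&=\|x_\tau\|_X^2-\|x\|_X^2-2(x,\ x_\tau-x)_X\\
&\leq\Big[\|F_\tau\Pi_\tau\check z\|_X^2-\|F\check z\|_X^2\Big]-2\big(x,\ F_\tau\check Z^\tau-F\check Z^\tau\big)_X.
\end{aligned}
$$

The bracket tends to zero by (8) and Corollary 1(a). The last term tends to zero as well, since Corollary 1(b) gives

$$F_\tau\check Z^\tau-F\check Z^\tau=\Big(\mathcal C(\mathfrak S_\tau\check Z^\tau-\mathfrak S\check Z^\tau)+u_d-\bar u_d^\tau,\ 0\Big)\rightharpoonup0\quad\text{in }X.$$

Thus $x_\tau\to x$ in $X$. Convergence of the second components means that $\check Z^\tau\to\check z$, and convergence of the norms means that the optimal costs converge. $\square$

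Finally, the weak convergence of the states in [13, Corollary 2] is in fact strong.

**Corollary 2 (state convergence).** *Under the assumptions of Theorem 1, let $U^0,\dots,U^N$ solve (9) with $Z=\check Z^\tau$. Then both $\bar U^\tau$ and $\hat U^\tau$ converge strongly to $\check u$ in $L^2(0,T;\mathbb R^n)$.*

*Proof.* Theorem 1 and Corollary 1(a) give $\bar U^\tau=\mathfrak S_\tau\check Z^\tau\to\check u$. Set $W^\tau=\bar U^\tau-u_0$ and $w=\check u-u_0$. On $(t_{k-1},t_k]$ we have

$$|\hat U^\tau-\bar U^\tau|\leq|U^k-U^{k-1}|=|W^\tau-B_\tau W^\tau|.$$

By the continuity of translations in $L^2$, it follows that

$$\|\hat U^\tau-\bar U^\tau\|\leq2\|W^\tau-w\|+\|w-B_\tau w\|\to0.\qquad\square$$

## References

1. H. Antil, E. Otárola, and A.J. Salgado. A space-time fractional optimal control problem: analysis and discretization. *SIAM J. Control Optim.*, 54(3):1295–1328, 2016.
2. R.S. Falk. Error estimates for the approximation of a class of variational inequalities. *Math. Comp.*, 28:963–971, 1974.
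3. Y. Giga, H. Mitake, and S. Sato. On the equivalence of viscosity solutions and distributional solutions for the time-fractional diffusion equation. arXiv:2108.11065, 2021.
4. G. Gripenberg. Volterra integro-differential equations with accretive nonlinearity. *J. Differential Equations*, 60:57–79, 1985.
5. Y. Jeon and K. Kwon. A structure-preserving finite volume scheme for the time-fractional Allen–Cahn equation with nondegenerate state-dependent mobility. arXiv:2611.00837, 2026.
6. B. Jin, B. Li, and Z. Zhou. Pointwise-in-time error estimates for an optimal control problem with subdiffusion constraint. *IMA J. Numer. Anal.*, 40:377–404, 2020. arXiv:1707.08808.
7. B. Jin, Q. Rao, and Z. Zhou. Convergence analysis of physics-informed neural networks for subdiffusion. arXiv:2611.17759, 2026.
8. P.D. Lax and R.D. Richtmyer. Survey of the stability of linear finite difference equations. *Comm. Pure Appl. Math.*, 9:267–293, 1956.
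9. B. Li, H. Luo, and X. Xie. Analysis of a time-stepping scheme for time fractional diffusion problems with nonsmooth data. *SIAM J. Numer. Anal.*, 57:779–798, 2019. arXiv:1804.10552.
10. Y. Lin and C. Xu. Finite difference/spectral approximations for the time-fractional diffusion equation. *J. Comput. Phys.*, 225(2):1533–1552, 2007.
11. U. Mosco. Convergence of convex sets and of solutions of variational inequalities. *Adv. Math.*, 3:510–585, 1969.
12. R.H. Nochetto, E. Otárola, and A.J. Salgado. A PDE approach to space-time fractional parabolic problems. *SIAM J. Numer. Anal.*, 54(2):848–873, 2016.
13. E. Otárola and A.J. Salgado. Optimization of a fractional differential equation. In *Frontiers in PDE-Constrained Optimization*, volume 163 of *IMA Vol. Math. Appl.* Springer, New York, 2018. Numbering follows the preprint version.
14. T. Wang, B. Li, and X. Xie. Discontinuous Galerkin method for a distributed optimal control problem governed by a time fractional diffusion equation. arXiv:2003.10474, 2020.
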